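# The noise floor of differentially private mechanisms calibrated to sensitivity levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Noise proportional to local sensitivity is not differentially private in general. The Largest Local Sensitivities mechanism (LLS) of Canard, Olivier and Quertier repairs this by grouping datasets into levels of equal local sensitivity, and lowering the noise gradually from the top level downwards. We ask how far this descent can go.

For the queries below we find a phase transition. Above a threshold, local sensitivity needs no smoothing at all. Below it, the descent essentially stops.

For every polynomial query on a categorical table, we locate the threshold in terms of the complex zeros of the squared gradient. It grows like a computable rational power of the table size, and is bounded exactly under a form of Hörmander's hypoellipticity condition. For graphs, we determine it up to constants for cycles, complete bipartite graphs and cliques. For cycles, it is of the order of the square root of the global sensitivity.

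## 1 Introduction

### 1.1 Context and related work

Differential privacy [7] is usually obtained by adding noise calibrated to the global sensitivity of a query. Since this can be far too pessimistic, Nissim, Raskhodnikova and Smith [13] proposed instance-based noise, calibrated to an upper bound on local sensitivity that varies slowly between neighbor datasets. The least such bound, Smooth Sensitivity, is NP-hard to compute already for the number of 2-triangles in a graph [11].

Several substitutes are known: noisy higher-order local sensitivities [11, 12], ladder functions [14], inverse sensitivity [1] and residual sensitivity [6]. All of them examine the surroundings of the queried dataset. Canard, Olivier and Quertier [3] took another route. In their mechanism LLS, the noise amplitude depends on the dataset only through the value of its local sensitivity, called its *level*. Amplitudes are assigned from the highest level to the lowest, and two levels must receive close amplitudes as soon as they contain two neighbor datasets.

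A dataset therefore inherits the constraints of every other dataset in its level, however remote. When each level touches only the next ones, and the levels are well separated, the noise decreases geometrically [3, Proposition 12]. It seems not to have been asked how the levels of natural queries are actually connected. This leads to our question: *how low can noise calibrated to levels go, and from which level on can local sensitivity be used unchanged?*

### 1.2 Details on our contributions

We call these two quantities the *floor* and the *threshold*. Below, $n$ is the number of rows or vertices, and $\beta$ is the smoothness parameter.

- For every polynomial query on tables, Theorem 7 gives a geometric description of the threshold. It yields a rational exponent $\theta$ such that the threshold has order $n^\theta$ and the floor is at least $n^{\theta-O(\beta)}$, up to a constant.
- For cycles of length $h\ge4$, Theorem 10 shows that the threshold has order exactly $(n/\beta)^{(h-2)/2}$. The worst-case bound on second-order sensitivity only gives $O(n^{h-3}/\beta)$. The theorem also settles complete bipartite graphs and cliques, with matching exponents for the floors.
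- Theorem 11 shows that the floor of any subgraph count is either bounded or at least almost linear in $n$, and says which.

### 1.3 Organization of the paper

Section 2 fixes notation, and Section 3 relates the floor and the threshold to mechanisms. Section 4 treats tables. Section 5 treats graphs and compares with prior works. Proofs are in the Appendix (Section 7).

## 2 Preliminaries

### 2.1 Privacy model

A dataspace $\mathcal D$ carries a neighbor relation $\sim$ and the associated path distance $d$. We use two dataspaces.

- **Tables.** Each row belongs to one of $r$ categories, so a table is a histogram $x\in\mathbb N^r$ with $|x|=\sum_i x_i$ rows. Neighbors differ by adding or removing a row. We write $\mathcal T_n$ for the tables with at most $n$ rows.
- **Graphs.** $\mathcal G_n$ is the set of graphs on $n$ given vertices. Neighbors differ by one edge.

**Definition 1** A mechanism $\mathcal A$ is *$(\epsilon,\delta)$-differentially private* if $\mathbb P(\mathcal A(x)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(x')\in E)+\delta$ for all events $E$ and all $x\sim x'$. When $\delta=0$, it is *$\epsilon$-differentially private*. Its error for a query $f$ is $\mathrm{err}(x)=\mathbb E|\mathcal A(x)-f(x)|$.

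### 2.2 Sensitivity of a query

The local sensitivity is $LS(x)=\max_{x'\sim x}|f(x)-f(x')|$, and the global sensitivity $GS$ is its maximum over $\mathcal D$. For tables, the maximum defining $LS(x)$ includes all additions of a row, even when $|x|=n$. Thus $LS$ does not depend on $n$.

**Definition 2 ([13])** A function $S\ge0$ on $\mathcal D$ is *$\beta$-smooth* if $S(x)\le e^\beta S(x')$ for all $x\sim x'$. The Smooth Sensitivity $S^*_\beta$ is the least $\beta$-smooth function above $LS$.

The letters $c,C$ denote positive constants that depend only on the query and may change from line to line. The symbol $\asymp$ means equality up to such constants. In Sections 4 and 5 we assume
$$1/n\le\beta\le\beta_0,$$
where $\beta_0>0$ is a small constant depending on the query. In particular, $n$ is large.

## 3 Design of level-based noise mechanisms

### 3.1 Floor and threshold

**Definition 3** A *level bound* is a $\beta$-smooth function $S\ge LS$ such that $LS(x)\le LS(y)$ implies $S(x)\le S(y)$. The *floor* $\varphi(\beta)$ is the infimum of $S(x)$ over all level bounds $S$ and all datasets $x$. The *threshold* $\tau(\beta)$ is the least $B\ge0$ such that $\max(LS,B)$ is $\beta$-smooth.

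Every level bound is at least $\max(LS,\varphi)$, and $\max(LS,\tau)$ is a level bound. Hence $\varphi\le\tau$, and when the two are close they determine the best level bound at every dataset. Moreover,
$$S^*_\beta(x)=LS(x)\quad\text{whenever}\quad LS(x)\ge\tau(\beta).$$

**Example 4** Consider the median of $2k+1\ge3$ values in $[0,1]$, where neighbors differ in one value. The dataset with $k+2$ zeros and $k-1$ ones has $LS=0$, and it has a neighbor with $LS=1$. So $\varphi=\tau=e^{-\beta}GS$, and levels bring almost nothing.

The floor limits actual mechanisms, including those with non-Laplacian noise.

**Proposition 5** *Let $\mathcal A(x)=f(x)+Z_x$, and assume that $\mathrm{err}(x)$ is a finite nondecreasing function of $LS(x)$.*

1. *Suppose that $Z_x$ is Laplacian with amplitude $1/\lambda_x$, that $\lambda_xLS(x)\le\epsilon$, and that $\lambda_{x'}/\lambda_x\le1+\beta$ for all $x\sim x'$. Then $\mathrm{err}(x)\ge\varphi(\beta)/\epsilon$ for all $x$.*
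2. *Suppose that $\mathcal A$ is $\epsilon$-differentially private (on $\mathcal T_{n+1}$ in the case of tables) and that each $Z_x$ is symmetric. Then $\mathrm{err}(x)\ge\varphi(\epsilon)/(e^\epsilon-1)$ for all $x$.*

The conditions of [3, Theorem 8] imply those of item 1 with $\beta=\epsilon/\ln(1/\delta)$. LLS is designed to meet them with monotone amplitudes. So item 1 covers LLS, and any better choice of monotone amplitudes under the same conditions.

### 3.2 Thresholded local sensitivity

In the other direction, a bound on the threshold gives a mechanism that computes one local sensitivity and nothing else.

**Proposition 6** *Let $0<\beta<\epsilon/3$, let $B\ge\tau(\beta)$ be positive, and put $\gamma=\epsilon/\beta-1$. Let $Z$ have density $\frac{\gamma-1}2(1+|z|)^{-\gamma}$. Then*
$$\mathcal A(x)=f(x)+\frac{\max(LS(x),B)}{\beta}\,Z$$
*is unbiased and $\epsilon$-differentially private, with $\mathrm{err}(x)=\max(LS(x),B)/(\epsilon-3\beta)$.*

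This is the framework of [13], with a simplified form of the noise of Hladík and Tětek [8]. The proof of Proposition 5 shows that every unbiased $\epsilon$-differentially private mechanism has error at least $LS(x)/(e^\epsilon-1)$. Where $LS(x)\ge B$, the mechanism above is thus optimal among them up to the factor $(e^\epsilon-1)/(\epsilon-3\beta)$. This factor is close to $1$ when $\beta\ll\epsilon\ll1$.

## 4 Polynomial queries on tables

### 4.1 Estimation of the floor and the threshold

Let the query be a real polynomial $p$ of degree $m\ge2$ in the histogram. Any sum of a fixed function over all $m$-tuples of rows is a polynomial of degree at most $m$. This covers self-join counts and the numerators of U-statistics and central moments.

Consider the complex hypersurface
$$V=\{z\in\mathbb C^r: q(z)=0\},\qquad q=\sum_{i=1}^r(\partial_ip)^2 .$$
Its real points are the critical points of $p$. Using Euclidean norms and distances, define
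$$T(s,R)=\max\big\{\|\nabla p(x)\| : x\in\mathbb R_+^r,\ |x|\le s,\ \mathrm{dist}(x,V)\le R\big\},$$
with value $0$ when the set is empty.

**Theorem 7** *On $\mathcal T_n$ we have*
$$T(n/2,\,c/\beta)\ \le\ \tau(\beta)\ \le\ T(n+1,\,C/\beta).$$
*Moreover, there is a rational number $\theta=\theta(p)\in[0,m-2]$ such that:*

1. *for each fixed $\beta$, $\tau(\beta)=\Theta(n^\theta)$ as $n\to\infty$, with constants depending on $\beta$;*
2. *$\varphi(\beta)\ge c\,n^{\theta-C\beta}$.*

*If $p$ has rational coefficients, then $\theta$ is computable from $p$.*

For fixed $\beta$, the whole descent through the levels therefore gains at most a factor $O(n^{C\beta})$ over plain thresholding.

### 4.2 When is the floor independent of the size of the table?

**Corollary 8** *We have $\theta=0$ if and only if $\mathrm{dist}(x,V)\to\infty$ whenever $\|\nabla p(x)\|\to\infty$ with $x\in\mathbb R^r_+$. If $p$ is homogeneous, then*
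$$\tau(\beta)\asymp n^\theta\beta^{-(m-1-\theta)},$$
*and $\theta=0$ as soon as $\nabla p$ has no zero in $\mathbb R_+^r\setminus\{0\}$.*

Hörmander proved that the differential operator with symbol $q$ is hypoelliptic if and only if $\mathrm{dist}(x,V)\to\infty$ as $x\to\infty$ in $\mathbb R^r$ [9, Section 11.1]. Our condition is his, restricted to histograms at which the gradient is large. The comparison of derivatives with the distance to complex zeros, and the use of the Tarski–Seidenberg theorem, are borrowed from that theory.

**Example 9**

1. Every quadratic query, such as the numerator of a variance or a covariance, has $\theta=0$.
2. Consider the skewness numerator $N^2\sum_i(v_i-\bar v)^3$ of an attribute over $N$ rows. For a binary attribute it equals $xy(x-y)$, and $\theta=0$. For values in $\{-1,0,1\}$ we get $\theta=1$. The tables with proportions $1:4:1$ are critical, and they force almost linear noise on all other tables.
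3. For an integer $b\ge2$, the query $y^{b+1}-xy$ has $\theta=1-1/b$.

## 5 Subgraph counts

A *pattern* $H$ is a graph with $h$ vertices, at least two edges and no isolated vertex. The query counts the copies of $H$, not necessarily induced, in $G\in\mathcal G_n$. It has $GS\asymp n^{h-2}$. A *$k$-triangle* consists of $k\ge1$ triangles sharing one edge. The number of variables now grows with $n$, so Theorem 7 does not apply.

### 5.1 Exact thresholds

**Theorem 10** *For the patterns in the table below,*
$$\tau(\beta)\asymp n^{\theta}\beta^{-(h-2-\theta)}\qquad\text{and}\qquad\varphi(\beta)\ge c\,n^{\theta-C\beta}.$$

| Pattern | $\theta$ |
|---|---|
| star or $k$-triangle | $0$ |
| cycle of length $h\ge4$ | $(h-2)/2$ |
| complete bipartite graph $K_{s,t}$, $2\le s\le t$ | $t-1$ |
| clique on $h\ge4$ vertices | $h-3$ |

*For cycles, we have explicitly $\tau(\beta)\le\frac12(8n/\beta)^{(h-2)/2}$ whenever $\beta\le2/h^2$.*

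The main step is the upper bound for cycles. It is an extremal statement. Suppose that some pair of vertices is joined by far more than $n^{(h-2)/2}$ paths of length $h-1$. Then no single edge can noticeably change the maximum number of such paths.

### 5.2 A gap for all patterns

**Theorem 11** *If $H$ is a star, a $k$-triangle or a pair of disjoint edges, then $\tau(\beta)$ is bounded independently of $n$. For every other pattern, $\varphi(\beta)\ge c\,n^{1-C\beta}$.*

For the usual values of $\delta$, the loss $n^{-C\beta}$ disappears.

**Corollary 12** *Let $\epsilon\le1$, $\delta\le1/n$ and $n\ge C$. Any mechanism as in Proposition 5(1) with $\beta=\epsilon/\ln(1/\delta)$ has error at least $c\,n^\theta/\epsilon$ on every dataset. Here $\theta$ is given by Theorem 7 or 10, and one may take $\theta=1$ for every non-exceptional pattern of Theorem 11.*

Indeed, $\beta\le1/\ln n$, the floor is nonincreasing in $\beta$, and $n^{-C/\ln n}$ is a constant.

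### 5.3 Comparison with mechanisms from prior works

***Smooth Sensitivity from [13].*** For a connected pattern and a graph of maximum degree $\Delta$, local sensitivity at distance $k$ is at most $C(\Delta+k)^{h-2}$. So $S^*_\beta\le C(\Delta+1/\beta)^{h-2}$, whatever $n$. On graphs of bounded degree, calibration to levels is therefore polynomially worse than Smooth Sensitivity for all connected patterns except stars and $k$-triangles. The graph experiments of [3] concern edges and 2-triangles, where this obstruction is absent.

***Higher-order sensitivities from [11, 12].*** The first row of Theorem 10 is a short consequence of estimates in [11], and we include it for comparison. For general patterns, these methods estimate local sensitivity privately from its higher-order analogs. A recent paper notes that no explicit bound on this estimate is available for all patterns [5, Appendix C.3]. Our proofs bound second-order sensitivity by first-order sensitivity for cycles and complete bipartite graphs, on every input graph.

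***Residual sensitivity from [6].*** It approximates Smooth Sensitivity in polynomial time on all inputs, within a factor depending on $\beta$ and on the query. Our upper bounds concern the inputs above the threshold. There they identify Smooth Sensitivity exactly, as the local sensitivity.

## 6 Conclusion and future work

For all polynomial queries on tables, and for the patterns of Theorem 10, the levels split into two phases. The largest local sensitivities can be used as they are, and all smaller ones must share nearly the same noise.

We have not determined the exponent of every pattern, nor shown that floor and threshold always share one. Paths are a natural next case. Also, our lower bounds concern noise that is monotone in the exact local sensitivity. Levels of a well-chosen upper bound on local sensitivity, which [3] also considers, can escape them.

## 7 Appendix

### 7.1 Proofs for general queries

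**Proof of Proposition 5** In item 1, $\epsilon\cdot\mathrm{err}(x)=\epsilon/\lambda_x$ is a level bound, since $1+\beta\le e^\beta$.

In item 2, $f(x)$ is a median of $\mathcal A(x)$. So for $x\sim x'$,
$$\mathrm{err}(x)\le\mathbb E|\mathcal A(x)-f(x')|\le e^\epsilon\,\mathrm{err}(x').$$
Next we argue as in [4]. Let $w\in[e^{-\epsilon},e^\epsilon]$ be the density of $\mathcal A(x')$ with respect to $\mathcal A(x)$. Unbiasedness gives
$$|f(x')-f(x)|=\big|\mathbb E\big[(w(\mathcal A(x))-1)Z_x\big]\big|\le(e^\epsilon-1)\,\mathrm{err}(x).$$
Hence $(e^\epsilon-1)\,\mathrm{err}$ is a level bound with parameter $\epsilon$. ■

**Proof of Proposition 6** Since $\gamma>2$, we have $\mathbb EZ=0$ and $\mathbb E|Z|=1/(\gamma-2)$, which gives the error.

With center $\mu$ and scale $\sigma$, the log-density at $y$ is a constant plus $(\gamma-1)\ln\sigma-\gamma\ln(\sigma+|y-\mu|)$. Move $(\mu,\ln\sigma)$ linearly, in unit time, between its values at two neighbors. Then $\ln\sigma$ has speed at most $\beta$. The center has speed at most $\beta\sigma$, because $|f(x)-f(x')|$ is at most both local sensitivities.

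Put $w=\sigma/(\sigma+|y-\mu|)\in(0,1]$. The log-density has speed at most
$$\beta\big(\gamma w+|\gamma-1-\gamma w|\big)\le\beta(\gamma+1)=\epsilon.\qquad■$$

All our lower bounds use the following observation.

**Lemma 13**

1. *If $d(x,y)\le k$ and $LS(y)>e^{\beta k}LS(x)$, then $\tau(\beta)\ge e^{-\beta k}LS(y)$.*
2. *Suppose that $d(x_j,y_j)\le k$ for $1\le j\le J$, and that $LS(x_{j+1})\le LS(y_j)$ for $j<J$. Then every level bound satisfies $S(x_1)\ge e^{-\beta kJ}LS(y_J)$.*

**Proof** For item 1, we have $LS(y)\le e^{\beta k}\max(LS(x),\tau)$, and the maximum cannot be $LS(x)$. For item 2, we have $S(x_j)\ge e^{-\beta k}S(y_j)$, $S(y_j)\ge S(x_{j+1})$ and $S(y_J)\ge LS(y_J)$. ■

### 7.2 Proofs for polynomial queries

For $z\in\mathbb N^r$ and an integer $R\ge1$, put
$$M_R(z)=\sum_{|\alpha|\ge2}R^{|\alpha|-1}|\partial^\alpha p(z)|.$$
Some derivative of order $m$ is a nonzero constant, so $M_R(z)\ge c$.

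**Lemma 14** *The following hold with constants independent of $R$ and $K$.*

1. *For every integer $K\ge1$, adding at most $rmKR$ rows to $z$ produces a table $y$ with $LS(y)\ge cKM_R(z)$.*
2. *Let $x\in\mathbb R_+^r$ satisfy $\mathrm{dist}(x,V)\le R$, and let $z=\lfloor x\rfloor$ coordinatewise. Then $\|\nabla p(x)\|$ and $LS(z)$ are at most $CM_R(z)$.*

**Proof** (1) The maximum modulus on the grid $\{0,\dots,m\}^r$ is a norm on polynomials of degree at most $m$. It is therefore equivalent to the norm of the coefficients. Apply this to $u\mapsto p(z+KRu)-p(z)$. Some grid point $u$ satisfies
$$|p(z+KRu)-p(z)|\ge c\sum_{|\alpha|\ge1}(KR)^{|\alpha|}|\partial^\alpha p(z)|\ge cK^2R\,M_R(z).$$
The table $z+KRu$ is reached by at most $rmKR$ additions. One of them changes $p$ by at least $cKM_R(z)$.

(2) By Taylor's formula, every complex point $\zeta$ within distance $(1+\sqrt r)R$ of $z$ satisfies
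$$\|\nabla p(\zeta)-\nabla p(z)\|\le CM_R(z).\tag{1}$$
One such $\zeta$ lies in $V$. Write $\nabla p(\zeta)=g+w$, where $g=\nabla p(z)$ is real. From $\sum_i(g_i+w_i)^2=0$ we get $\|g\|^2\le2\|g\|\|w\|+\|w\|^2$. Hence $\|g\|\le3\|w\|\le CM_R(z)$.

By (1), the same bound holds for $\|\nabla p\|$ on the whole ball. This ball contains $x$ and the segments from $z$ to its neighbors. ■

**Proof of Theorem 7**

*Upper bound on $\tau$.* Let $x\sim x'$ in $\mathcal T_n$ and $R=\mathrm{dist}(x,V)$. Suppose first that $R\ge4$. For a real unit vector $u$, the roots $\zeta_j$ of $\zeta\mapsto q(x+\zeta u)$ have modulus at least $R$. So for $|\zeta|\le R/2$,
$$|q(x+\zeta u)|=q(x)\prod_j|1-\zeta/\zeta_j|\le(3/2)^{2m}q(x).$$
Thus $\|\nabla p\|\le C\|\nabla p(x)\|$ on the real ball of radius $R/2$ around $x$. By rescaling and equivalence of norms on polynomials, the second derivatives of $p$ are at most $C\|\nabla p(x)\|/R$ on that ball.

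For $y\in\{x,x'\}$ and each basis vector $e_i$, it follows that
$$p(y\pm e_i)-p(y)=\pm\partial_ip(x)+O(\|\nabla p(x)\|/R).$$
All additions count in $LS$, so $LS(x)$ and $LS(x')$ are both $(1+O(1/R))\|\nabla p(x)\|_\infty$. If $R\ge C/\beta$, they are within a factor $e^\beta$ of each other. If $R<C/\beta$, both are at most $T(n+1,C/\beta+2)$, by the mean value theorem. This proves the upper bound.

*Lower bound on $\tau$.* By Lemma 14, there is a constant integer $K$ with the following property. Whenever $\mathrm{dist}(x,V)\le R$, some table $y$ within distance $rmKR$ of $\lfloor x\rfloor$ satisfies
$$LS(y)>2\max\big(LS(\lfloor x\rfloor),\|\nabla p(x)\|\big).$$
Take $R=\lfloor1/(2rmK\beta)\rfloor$ and $|x|\le n/2$. The distance is at most $1/(2\beta)\le n/2$, so $y\in\mathcal T_n$. Since $e^{1/2}<2$, Lemma 13(1) gives $\tau\ge\|\nabla p(x)\|$.

*The exponent.* We use three standard facts ([2], and [9, Appendix A]).

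- A function defined by a first-order formula over the reals is semialgebraic, effectively so for rational coefficients.
- The graph of a semialgebraic function lies in the zero set of a nonzero polynomial.
- An eventually positive semialgebraic function of one variable $s$ is asymptotic to $as^\theta$, with $a>0$ and $\theta$ rational.

The function $T$ is semialgebraic, nondecreasing in both variables, and positive when both are large. So for each large $R$ we have $T(s,R)\sim a_Rs^{\theta(R)}$, where $\theta(R)\ge0$ is rational and nondecreasing in $R$.

Let $P\neq0$ be a polynomial with $P(s,R,T(s,R))=0$. For all but finitely many $R$, the polynomial $P(\cdot,R,\cdot)$ is nonzero. Two of its monomials $s^iT^j$ must then have the same growth exponent $i+j\theta(R)$. This confines $\theta(R)$ to a finite set determined by $P$. Hence $\theta(R)$ equals a constant $\theta$ for all $R\ge R_0$.

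Item 1 now follows from the two bounds on $\tau$, once $c/\beta_0\ge R_0$. Lemma 14(2) gives $\theta\le m-2$. To compute $\theta$, take the least candidate $a/b\ge0$ for which the decidable sentence
$$\forall R\ \exists C\ \forall s\ge1:\ T(s,R)^b\le Cs^a$$
is true.

*The floor.* Fix an integer $R\ge R_0$ and a large constant $s_0$. For $j\ge1$, let $x_j$ attain $T(2^js_0,R)$, and put $z_j=\lfloor x_j\rfloor$. Then $\|\nabla p(x_j)\|\ge c2^{j\theta}$. By the mean value theorem,
$$LS(z_j)\le T(2^js_0+1,\,R+\sqrt r+1)\le C_12^{j\theta}$$
for some constant $C_1$. Lemma 14, with a large constant $K$, gives a table $y_j$ at bounded distance from $z_j$ with
$$LS(y_j)\ge C_12^{(j+1)\theta}\ge LS(z_{j+1}).$$
Stop at the last $j$ with $2^js_0\le n/2$. This is a chain of $O(\ln n)$ pairs in $\mathcal T_n$, ending at a local sensitivity of at least $cn^\theta$.

Finally, let $z_0\in\mathcal T_n$ be arbitrary. Remove a bounded number of rows if room is needed, and apply Lemma 14(1) with $M_1\ge c$. We reach, at bounded distance from $z_0$, a table $y_0\in\mathcal T_n$ with $LS(y_0)\ge LS(z_1)$. Lemma 13(2) gives $S(z_0)\ge cn^{\theta-C\beta}$ for every level bound $S$. ■

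**Proof of Corollary 8** We have $\theta=0$ exactly when $T(\cdot,R)$ is bounded for every $R$, which is the stated condition.

If $p$ is homogeneous, then $V$ is a cone and $T(s,R)=R^{m-1}T(s/R,1)$. Also $T(s,1)>0$ for all $s>0$, since $0\in V$. The formula for $\tau$ follows from Theorem 7. If moreover $\nabla p$ has no zero in $\mathbb R^r_+\setminus\{0\}$, compactness gives $\mathrm{dist}(x,V)\ge c\|x\|$ on $\mathbb R_+^r$. ■

**Details for Example 9** Item 1 follows from $\theta\le m-2$.

In item 2, the gradient of $xy(x-y)$ vanishes only at the origin. With counts $(x,y,z)$ of the values $(-1,0,1)$, the query is
$$(z-x)\big(N^2-3N(x+z)+2(z-x)^2\big).$$
Both factors vanish at $(k,4k,k)$, which therefore lies in $V$. At $(k,4k,k+1)$ we have $\partial_yp=6k-1$. So $\theta\ge1=m-2$.

In item 3, Lemma 14(2) shows that within bounded distance of $V$,
$$|(b+1)y^b-x|\le\|\nabla p\|=O((1+y)^{b-1}).$$
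Hence $y=O(n^{1/b})$ there, and $\theta\le1-1/b$. Conversely, the table $((b+1)k^b,k)$ has $LS=O(k^{b-1})$ and $M_1\ge k^{b-1}$. Lemmas 14(1) and 13(1), with $k\asymp n^{1/b}$, give $\tau\ge cn^{1-1/b}$. ■

### 7.3 Two tools for subgraph counts

For a pair of vertices $e$, let $\partial_e(G)$ be the number of copies of $H$ in $G+e$ that contain $e$. Then $LS(G)=\max_e\partial_e(G)$. This is nondecreasing in $G$, and zero on the empty graph.

Let $LS_2(G)$ be the largest number of copies in $G+e$ containing both $e$ and $e'$, over all pairs $e$ and all edges $e'\ne e$ of $G$. Our constructions are padded with isolated vertices, and their bounds hold for any padding.

**Lemma 15**

1. *If $LS(G)>B$ implies $LS_2(G)\le\frac\beta2LS(G)$, then $\tau(\beta)\le B$.*
2. *Let $a,\nu>0$ and $\lambda'>\lambda>0$ be constants. Suppose that for all large $N$ there are graphs $G_N,G_N'$ on at most $CN^\nu$ vertices, at distance at most $C$, with $LS(G_N)\le\lambda N^a$ and $LS(G'_N)\ge\lambda'N^a$. Then $\varphi(\beta)\ge cn^{a/\nu-C\beta}$.*

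**Proof** (1) Let $e'$ be an edge of $G$. If $LS(G)\le B$, then $\max(LS,B)$ equals $B$ at both $G$ and $G-e'$. Otherwise, since $\beta\le1$,
$$LS(G)\ge LS(G-e')\ge LS(G)-LS_2(G)\ge e^{-\beta}LS(G).$$

(2) Let $N_0$ be a large constant, and put $N_{j+1}=\lfloor(\lambda'/\lambda)^{1/a}N_j\rfloor$. This sequence grows geometrically, and $LS(G_{N_{j+1}})\le LS(G'_{N_j})$. Form a chain whose first pair is the empty graph and $G'_{N_0}$. Continue with the pairs $(G_{N_j},G'_{N_j})$, $j\ge1$, as long as they fit on $n$ vertices.

The chain has $O(\ln n)$ pairs and ends at a local sensitivity of at least $cn^{a/\nu}$. Every level bound is smallest at the empty graph, so Lemma 13(2) concludes. ■

### 7.4 Proof of Theorem 10 for cycles

Here $\partial_{uv}(G)$ is the number of paths of length $h-1$ from $u$ to $v$. Let $A$ be the adjacency matrix of $G$. The next lemma controls degenerate walks through log-convexity, a device we know from Janzer's work on cycles [10].

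**Lemma 16** *Let $\bar\rho=\max\big(2h\sqrt n,\ (2LS(G))^{1/(h-2)}\big)$. Then $(A^s)_{uv}\le n\bar\rho^{\,s-2}$ for all $2\le s\le h$ and all vertices $u,v$, possibly equal.*

**Proof** Let $\mathbf 1_v$ be the indicator vector of $v$, and put $a_v=A\mathbf 1_v$, so that $\|a_v\|\le\sqrt n$. Let $\rho$ be the least number such that $\rho\ge2h\sqrt n$ and $\|A^{h-2}a_v\|\le\sqrt n\,\rho^{h-2}$ for all $v$.

By the spectral theorem and Hölder's inequality, for $0\le j\le h-2$,
$$\|A^ja_v\|\le\|a_v\|^{1-\frac j{h-2}}\,\|A^{h-2}a_v\|^{\frac j{h-2}}\le\sqrt n\,\rho^j.\tag{2}$$
Consequently, for $2\le s\le h$,
$$(A^s)_{uv}=\langle a_u,A^{s-2}a_v\rangle\le n\rho^{s-2}.\tag{3}$$

It remains to show that $\rho\le\bar\rho$. We may assume $\rho>2h\sqrt n$. Then some $v$ satisfies $\|A^{h-2}a_v\|=\sqrt n\,\rho^{h-2}$.

Consider the walks of length $h-1$ from $v$ to a given vertex. At most $LS(G)$ of them are paths. Each of the others contains a closed subwalk of some length $s\in[2,h-1]$. It is therefore obtained from a walk of length $h-1-s$, with the same ends, by inserting a closed walk at one of $h-s$ positions. By (3), there are at most $n\rho^{s-2}$ closed walks to insert. So, coordinatewise,
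$$A^{h-2}a_v\le LS(G)\,\mathbf 1+\sum_{s=2}^{h-2}hn\rho^{s-2}A^{h-2-s}a_v+n\rho^{h-3}\mathbf 1_v .$$
Take norms, use (2), and divide by $\sqrt n$:
$$\rho^{h-2}\le LS(G)+\rho^{h-2}\Big(\frac{h^2n}{\rho^2}+\frac{\sqrt n}\rho\Big)\le LS(G)+\tfrac38\rho^{h-2}.$$
Hence $\rho^{h-2}\le2LS(G)$. ■

*Upper bound.* Remove two given edges from a cycle of length $h$. What remains is two paths, of lengths $s\ge s'\ge0$ with $s+s'=h-2$, whose ends can be paired in at most two ways.

If the two edges are adjacent, then $s'=0$, and Lemma 16 bounds the number of cycles by $n\bar\rho^{\,h-4}$.

If they are disjoint, there are at most $2h$ choices for the pairing and the two lengths. Each choice contributes at most:

- $1$, if $s=s'=1$;
- $n\bar\rho^{\,h-5}$, if $s>s'=1$;
- $n^2\bar\rho^{\,h-6}$, if $s'\ge2$.

Since $\bar\rho\ge2h\sqrt n$, the total is at most $2n\bar\rho^{\,h-4}$ in all cases. Therefore
$$LS_2(G)\le2n\bar\rho^{\,h-4}.$$

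Now let $\beta\le2/h^2$ and $LS(G)>\frac12(8n/\beta)^{(h-2)/2}$. Then $\bar\rho^{\,h-2}=2LS(G)$ and $\bar\rho^{\,2}\ge8n/\beta$. So
$$LS_2(G)\le\frac{4n}{\bar\rho^{\,2}}LS(G)\le\frac\beta2LS(G),$$
and Lemma 15(1) applies.

*Lower bounds.* A *strand with $\ell$ layers* between two vertices consists of $\ell$ new independent sets of size $N$. Consecutive layers are completely joined, the first layer is joined to one of the two vertices, and the last layer to the other.

Take three vertices $u,v,z$, called hubs, and an integer $1\le M\le N$. Let $G$ consist of

- $M$ strands with $h-3$ layers between $u$ and $v$, and
- $C_0$ strands with $h-2$ layers between $u$ and $z$,

where the constant $C_0$ is chosen below. This graph is bipartite. The hub $u$ is at distance $h-2$ from $v$ and $h-1$ from $z$, and $\partial_{uz}(G)=C_0N^{h-2}$.

Consider the paths of length $h-1$ between any other given pair. None of them contains $z$ together with another hub.

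A path containing both $u$ and $v$ consists, by parity, of a shortest path between them and one more end vertex. There are at most $MN^{h-3}\le N^{h-2}$ such paths.

A path with at most one hub can be grown from its non-hub ends. Each non-hub vertex has at most $2N$ non-hub neighbors, so there are at most $(2N)^{h-2}+3h(2N)^{h-3}$ such paths.

These bounds do not depend on $C_0$. For a large enough constant $C_0$, we thus have
$$LS(G)=C_0N^{h-2},\qquad LS(G+vz)\ge C_0N^{h-2}+MN^{h-3},$$
and $G$ has at most $CMN$ vertices.

For the floor, take $M=N$ and apply Lemma 15(2) with $a=h-2$ and $\nu=2$.

For the threshold, take $N=\lfloor c_1\sqrt{n/\beta}\rfloor$ and $M=\lceil2C_0\beta N\rceil$, with $c_1$ a small constant. Then $1\le M\le N$. Since $\beta\ge1/n$, the number of vertices is at most $C(\beta N^2+N)\le n$. The edge $vz$ multiplies $LS$ by at least $1+2\beta>e^\beta$. Lemma 13(1) gives $\tau\ge c(n/\beta)^{(h-2)/2}$. ■

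### 7.5 Proof of Theorem 10 for the other patterns

***Complete bipartite graphs.*** Put $L=LS(G)>0$. Fix $e,e'$ as in the definition of $LS_2$, and an end $x'$ of $e'$ outside $e$. In a copy through $e$ and $e'$, the vertex $x'$ lies on the same side as one end $x$ of $e=xy$. Let $a$ be the size of this side and $b$ that of the other. There are at most four choices of $(x,a)$, and we fix one.

For each $b$-set $Y\ni y$ of neighbors of $x$ in $G+e$, let $c_Y$ be the number of common neighbors of $Y$ other than $x$. Keep only the sets with $c_Y\ge a-1$. There are at most $n^{b-1}$ of them, and $\sum_Y\binom{c_Y}{a-1}\le L$. Hence $\sum_Yc_Y^{a-1}\le CL$. By Hölder's inequality, the number of copies in question is at most
$$\sum_Yc_Y^{a-2}\le CL\,(n^{b-1}/L)^{1/(a-1)}.$$
This is at most $\beta L/8$ once $L\ge Cn^{b-1}\beta^{1-a}$. Since $\beta n\ge1$, the worse case is $(a,b)=(s,t)$. Lemma 15(1) gives $\tau\le Cn^{t-1}\beta^{1-s}$.

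For the lower bounds, let $t\le K\le N$. Take $C_0$ disjoint copies of $K_{K,N}$, called blocks. Add a vertex $x$ joined to all the $N$-sides, and a vertex $y$ joined to all the $K$-sides. Call this bipartite graph $G'$, and obtain $G$ by deleting one edge at $y$.

Consider a copy of $K_{s,t}$ through a pair $e\ne xy$. Since $K_{s,t}$ minus an edge is connected, the copy respects the bipartition of $G'$. Deleting $x$ and $y$ removes at most one vertex from each of its sides, and leaves it connected. So the rest of the copy lies in the at most two blocks that meet $e$. This gives $\partial_e(G)\le CK^{s-1}N^{t-1}$, with $C$ independent of $C_0$.

Each intact block contributes at least $\binom K{s-1}\binom N{t-1}$ to $\partial_{xy}(G)$. For a large constant $C_0$, we therefore have $LS(G)=\partial_{xy}(G)\asymp K^{s-1}N^{t-1}$, and
$$LS(G')-LS(G)\ge\binom{K-1}{s-2}\binom N{t-1}\ge\frac cK\,LS(G).$$

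For the threshold, take $N=\lfloor c_1n\rfloor$ and $K=\lfloor c_1/\beta\rfloor$ with $c_1$ small, and apply Lemma 13(1). For the floor, take $K=t$. Then $\partial_{xy}(G)$ is a polynomial in $N$ of degree $t-1$, and Lemma 15(2) applies with $a=t-1$ and $\nu=1$.

***Cliques.*** Two edges cover at least three vertices, so $LS_2\le n^{h-3}$ and $\tau\le2n^{h-3}/\beta$.

The complete $(h-2)$-partite graph with parts of size $N=\lfloor n/(h-2)\rfloor$ contains no $K_{h-1}$, so it has $LS=0$. Inside one part, join two vertices $u,v$ to $K=\lfloor1/(2h\beta)\rfloor$ others. This adds $2K\le1/\beta$ edges and makes $\partial_{uv}\ge KN^{h-3}$. Hence $\tau\ge\varphi\ge cn^{h-3}/\beta$.

***Stars and $k$-triangles.*** For stars, let $\Delta$ be the maximum degree of $G$. For $k$-triangles, let it be the maximum number of common neighbors of two vertices. In both cases $LS(G)\ge\binom{\Delta-1}{h-2}$ when $\Delta\ge1$.

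Once the ends of $e$ and $e'$ are placed in $H$, each of the at most $h-3$ other vertices has $O(\Delta+1)$ possible images. This is clear for stars and triangles. A larger $k$-triangle has a spanning $K_{2,h-2}$, and two of the placed vertices lie on the same side. We place the opposite side among their common neighbors, and then the remaining vertices among the common neighbors of that side.

So $LS_2\le C\,LS^{1-1/(h-2)}$ whenever $LS\ge1$, and $\tau\le C\beta^{-(h-2)}$. Conversely, let $K=\lfloor1/(2\beta)\rfloor$. The graph $K_{2,K}$ is within distance $1/\beta$ of the empty graph and has $\Delta=K$. Hence $\tau\ge\varphi\ge c\beta^{-(h-2)}$. ■

### 7.6 Proof of Theorem 11

Stars and $k$-triangles were treated above. For two disjoint edges, $LS_2\le1$, so $\tau\le2/\beta$. For the other patterns we use Lemma 15(2), with $\nu=1$ and an exponent at least $1$.

Let $\mu$ be the minimum degree of $H$. Consider the pairs $(e,I)$, where $e$ is an edge and $I$ is a nonempty set of vertices of degree $\mu$, disjoint from $e$, all having the same neighborhood $U$. Such pairs exist. Indeed, a vertex lying on every edge is the center of a star, and so does not have minimum degree. Let $a$ be the largest possible size of $I$.

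We first show that
$$LS(K_{\mu,N})\le CN^a.\tag{4}$$
Take a copy of $H$ through a given pair. Its vertices that lie in the $N$-side, outside the pair, must have the whole $\mu$-side as their neighborhood. So there are at most $a$ of them. All its other vertices lie in the pair or in the $\mu$-side, which proves (4).

Suppose that some pair $(e,I)$ with $|I|=a$ leaves out a vertex $y\notin e\cup I\cup U$. Add to $K_{\mu,N}$ a copy of $H-I$, using the $\mu$-side for $U$ and new vertices for the rest. Then replace $y$ by $K$ vertices with the same neighborhood. This adds $O(K)$ edges and makes $\partial_e\ge K\binom Na$. By (4), a large constant $K$ suffices.

From now on, every pair with $|I|=a$ satisfies $V(H)=e\cup I\cup U$. Fix one such pair. There are four cases.

- **Case 1: $e$ is disjoint from $U$.** Any edge avoiding $I$ also forms such a pair with $I$, so it contains both ends of $e$. Hence $e$ is an isolated edge, $\mu=1$, and $H$ is the disjoint union of an edge and $K_{1,a}$. The value $a=1$ gives an exceptional pattern. For $a\ge2$, a matching with $N$ edges has $LS\le2N$, and adding a disjoint star with $a+2$ edges makes $LS\ge3N$.

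- **Case 2: exactly one end $x$ of $e$ lies outside $U$.** The neighborhood of $x$ is contained in $U$, and so equals $U$. By maximality of $a$, the set $U$ spans no edge. Thus $H=K_{\mu,a+1}$, which is a star or is covered by Theorem 10 with $\theta\ge1$.

- **Case 3: $U$ spans $e$ and another edge.** Now $H$ has $a+\mu$ vertices and at least $a\mu+2$ edges. In the proof of (4), a copy with $a$ vertices in the $N$-side outside the pair would have at most $a\mu+1$ edges. Hence $LS(K_{\mu,N})\le CN^{a-1}$. Completing the $\mu$-side into a clique makes $LS\ge\binom Na$.

- **Case 4: $e$ is the only edge spanned by $U$.** If $\mu=2$, then $H$ is an $a$-triangle. Otherwise $H=K_{\mu,a}+e$ with $a\ge\mu\ge3$.

  Take vertices $u,v,w$ and, for $1\le i\le N$, disjoint sets $Z_i$ and $W_i$ of sizes $\mu-2$ and $a-1$. Join $W_i$ to $Z_i\cup\{u,v\}$, and join $w$ to every $Z_i$. The resulting graph $G$ is bipartite. Since $e$ is the only edge lying in all triangles of $H$, having $LS(G)>0$ would require a copy of $K_{\mu,a}$ in $G$.

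  Such a copy would contain a vertex of some $W_i$, which has degree $\mu$. The side opposite to this vertex would be exactly $Z_i\cup\{u,v\}$, a set with only $a-1$ common neighbors. So $LS(G)=0$. Adding the edges $uw$ and $vw$ makes $\partial_{uv}\ge N$.

In every non-exceptional case, we obtain $\varphi(\beta)\ge cn^{1-C\beta}$. ■
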